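# CONVERSE THEOREMS FOR THE GENERALIZED SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The lexicographic ratio test keeps the simplex method from cycling, whichever improving column is brought in. This paper asks which other ratio tests do the same. Suppose that a test is a Borel function of the basis vectors and the entering vector, is defined for all real entering vectors, and never cycles on problems in general position. We prove that for almost every matrix it is lexicographic on each class of mutually reachable bases. For an arbitrary set of columns, which may be repeated with different costs, the noncycling tests that use only these vectors are exactly the nested perturbations. A reversible test defined for all real columns is lexicographic with one fixed perturbation from its starting basis onward. Finally, on a fixed finite set of repeatable integer columns, knowledge of the costs and of the past improves neither termination nor the order of growth of the iteration count in the size of the costs, whatever set of pivots is permitted.

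## Background and Summary

Hoffman [2] showed that the simplex method can cycle. Dantzig, Orden and Wolfe [1], giving algebraic form to the perturbation idea also developed by Charnes [3], removed the difficulty by replacing the right-hand side with a matrix $M$ of full row rank and comparing ratios lexicographically. Their remedy constrains only the vector that leaves the basis. Any improving vector may enter, so the remedy can be combined with partial pricing or column generation. Wolfe's recursive perturbation [4] shares this feature. Bland's rule [5] constrains both choices, and the rules of Magnanti and Orlin [6] constrain only the entering one.

The matrix $M$ is introduced in [1] as a convenient device. Our question is whether it is unavoidable: must a ratio test that is safe for every entering choice contain such a matrix, even if none appears in its description? We obtain four answers.

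1. Let the test depend only on the basis vectors and the entering vector, and let columns be repeatable with different costs. Then the test is safe if and only if it is a nested perturbation. This is a recursion like Wolfe's, in which a perturbation may also be abandoned on passing irreversibly to a new class of bases (Theorems II and III).
2. If such a test is Borel and defined for all real columns, the nesting disappears for almost every matrix. Each class of mutually reachable bases then has one matrix $M$. Here safety is assumed only for problems in general position, so no column is repeated (Theorem IV).
3. If a test is defined for all real columns and is reversible, as complementary pivoting requires, it is exactly the test of [1] on the bases reachable from its start. Neither safety nor measurability is assumed (Theorem V).
4. Fix a finite set of repeatable integer columns and any set of permitted pivots, and let the test use any information at all. The best worst-case iteration count, for integer costs bounded by $C$, is either infinite for large $C$ or of order $C^d$, where $d$ is the least depth of a permitted nested perturbation. Growth slower than $C^2$ is possible only if all pivots of some lexicographic test are permitted (Theorem VI).

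An example shows that the depth can equal the number of rows, and that the exceptional matrices in the second result do occur (Theorem VII). Tests that are required to be safe only under the largest-coefficient entering rule are not classified here.

Particular tests have been shown to cycle, for instance by Hall and McKinnon [7]. Recent work bounds the number of degenerate pivots when both choices are controlled [8], and proves lower bounds for classes of entering rules defined by the information they use [9]. The closest earlier results known to us concern triangulations, where perturbations correspond under Gale duality to regular triangulations. Edelsbrunner [10] proved that regular subdivisions have no visibility cycles. Jaume and Rote [11] extended this to recursively regular subdivisions and showed that the converse fails for a single configuration. These theorems, like Wolfe's, are counterparts of the sufficiency in Theorem II. The "virtual chambers" of de Loera, Hoşten, Santos and Sturmfels [12] imitate a perturbation on one fixed matrix without coming from any. Our equation (10) is a form of their cocircuit equations.

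Several tools come from other subjects. The recursive decomposition of a graph with vector weights is due to Karp, Miller and Winograd [13]; see also [14]. Its depth was related to the length of paths in a box by Darte and Vivien [15]. The interleaving of two strategies in Section III is adapted from the theory of energy games [16], and memoryless strategies for the related bounding games are obtained in [17]. We prove the forms that we need.

## SECTION I
## THE RULES WHICH DO NOT CYCLE

Let $A\subseteq\mathbb R^m$ be a set of column vectors, called the *stock*. A *problem over* $A$ is a finite list of *items* $(a_j,c_j)$, with $a_j\in A$ and $c_j$ real. It stands for

$$\text{maximize }\sum c_jx_j\quad\text{subject to}\quad\sum a_jx_j=0,\qquad x_j\ge0. \tag{1}$$

A vector may occur in several items. The zero right-hand side gives the ratio test the greatest freedom. A test intended for a right-hand side $q$ is covered by admitting only bases feasible for $q$.

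A *basis* $B$ is a set of $m$ independent vectors of $A$, also regarded as a matrix. For $u\in B$, let $\beta(B,u)$ be the corresponding row of $B^{-1}$. In a problem, each vector of the current basis is carried by one item, and the row of *prices* $\pi$ is determined by $\pi a_j=c_j$ for these items. An item $(a,c)$ is *eligible* if $c>\pi a$.

Write $y_v=\beta(B,v)a$ for the coordinates of an entering vector $a$. If none is positive, the method stops with an unbounded solution. Otherwise it makes a *pivot* $(B,a,u)$, with $y_u>0$, leading to $B'=B-u+a$. We call $\beta(B,u)$ the *pivot row*. The updating formulas are

$$\pi'=\pi+\theta\,\beta(B,u),\qquad \theta=(c-\pi a)/y_u>0, \tag{2}$$

$$\beta(B',a)=\frac{\beta(B,u)}{y_u},\qquad \beta(B',v)=\beta(B,v)-y_v\frac{\beta(B,u)}{y_u}\quad(v\in B-u). \tag{3}$$

In particular, if $\beta(B,u)b=0$, then $b$ has the same expression in $B'$ as in $B$. The pivot $(B,u,u)$, which exchanges two items with the same vector, is a *loop*.

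A *rule* consists of a set of bases, its *domain*, and one pivot $(B,a,u)$ for each $B$ in the domain and each $a\in A$ with a positive coordinate. This pivot must lead to a basis of the domain. A rule is thus a directed graph on its domain, and it contains all the loops there. It *cycles* if some problem, some start in the domain and some choice of eligible items produce an infinite run. Otherwise it is *finite*.

For a nonsingular $m\times m$ matrix $M$, call $B$ *$M$-feasible* if the rows of $B^{-1}M$ are lexicographically positive. The rule of [1], denoted by $\rho_M$, has these bases as its domain and drops the vector attaining

$$\operatorname*{lex\,min}_{y_v>0}\ \beta(B,v)M/y_v . \tag{4}$$

We have omitted the objective row, and any column of $M$ that depends on earlier ones, since neither affects (4). By (3), any pivot between two $M$-feasible bases attains (4). The same is true for a matrix $M$ of any shape, provided the rows of $B^{-1}M$ and $B'^{-1}M$ are lexicographically nonnegative.

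**Theorem I:** *A rule cycles if and only if its graph has a closed walk whose pivot rows $\beta_1,\dots,\beta_N$, $N\geq 1$, satisfy*

$$\sum_{t=1}^N\theta_t\beta_t=0\qquad\text{with all }\theta_t>0. \tag{5}$$

*The cycling problem needs only one item for each step of the walk and one for each vector of the initial basis that never enters.*

**Proof:** An infinite run repeats a set of basic items, and hence the prices. Then (2) gives (5).

Conversely, assume (5), and put $\pi_t=\sum_{s\le t}\theta_s\beta_s$, so that $\pi_0=\pi_N=0$. If $a_t$ enters at step $t$, create the item $(a_t,\pi_ta_t)$. Give cost zero to the initial vectors that never enter. Let every other initial vector $u$ be carried at the start by the item of its last entry. After that entry $\pi_tu$ does not change, so this item has cost $\pi_Nu=0$. The starting prices are therefore $\pi_0$.

At prices $\pi_{t-1}$, item $t$ is eligible because $\theta_t\beta_ta_t>0$, and its entry produces the prices $\pi_t$. After $N$ steps the original items are basic again. (Q.E.D.)

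The entering choice in this proof is an ordinary one: scan the list cyclically and take the next eligible item.

Rows *positively span* a subspace if it is the set of their nonnegative combinations. We shall twice use the following observation. *If all pivot rows of a closed walk lie in a subspace, and some of them positively span it, then (5) holds.* Indeed, $-\sum\beta_t$ is then a nonnegative combination of pivot rows.

Let $S\subseteq A$ be independent, with $|S|<m$, and let $L(S)$ be the space of rows that annihilate $S$. Let $G_S$ be the graph formed by the bases of the domain that contain $S$ and the pivots of the rule between them whose leaving vector is outside $S$. Its strongly connected components are the *$S$-classes*. For $S=\emptyset$ we say simply *classes*. To an $S$-class $K$ attach the cone

$$\Gamma(S,K)=\{b:\ \beta(B,u)b\ge0\ \text{ for all }B\in K,\ u\in B\setminus S\}. \tag{6}$$

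It contains the span of $S$. A vector of (6) outside that span is a *perturbation* for $K$. In other words, after the rows of $S$ are discarded, it is a nonzero right-hand side feasible for every basis of $K$. A rule is *nested* if every $S$-class has a perturbation.

**Theorem II:** *A rule over any stock is finite if and only if it is nested.*

**Proof:** Suppose that a nested rule has a closed walk satisfying (5). Let $S$ consist of the initial vectors that are never the leaving vector. Then $|S|<m$, and the walk lies in one $S$-class. For a perturbation $b$ of that class we have $\beta_tb\ge0$, so (5) gives $\beta_tb=0$ for all $t$. Hence $b$ keeps the same expression throughout the walk, and no vector occurring in that expression leaves. This puts $b$ in the span of $S$, a contradiction.

Suppose next that an $S$-class $K$ has no perturbation. The inequalities (6) then have no solution on the unit sphere of the orthogonal complement of $S$. By compactness, finitely many of them already have none. By Farkas' lemma their rows $\beta(B,u)$ positively span $L(S)$. Each is the pivot row of a loop in $G_S$. Since $K$ is strongly connected, one closed walk in $G_S$ contains all these loops. Its pivot rows lie in $L(S)$, so (5) holds and the rule cycles. (Q.E.D.)

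To see how a nested rule operates, fix one perturbation for each pair $(S,K)$. Given a basis $B$ of the domain, put $S_0=\emptyset$. As long as $S_{k-1}\ne B$, let $K_k$ be the $S_{k-1}$-class of $B$, let $b_k$ be its perturbation, and put

$$S_k=S_{k-1}\cup\{u\in B:\ \beta(B,u)b_k>0\}. \tag{7}$$

The sets grow strictly, so $S_d=B$ for some $d=d(B)\le m$. Also $b_k$ lies in the span of $S_k$. The vectors of $S_k\setminus S_{k-1}$ are said to have *level* $k$. The row of such a vector in $B^{-1}[b_1,\dots,b_d]$ begins with $k-1$ zeros and a positive entry.

Consider a pivot of the rule from $B$ to $B'$ whose leaving vector has level $k$. Suppose that $i\le k$ and that the two bases have the same $S_{i-1}$. The pivot belongs to $G_{S_{i-1}}$. It therefore either passes to another class of that graph, from which $K_i$ cannot be reached in that graph, or retains $K_i$ and $b_i$. In the second case, if $i<k$, the pivot row annihilates $b_i$, so $\pi b_i$ and $S_i$ are unchanged. If $i=k$, then $\pi b_k$ increases by (2). Induction on $i$, together with the remark after (4), proves the next statement.

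**Theorem III:** *When a finite rule drops a vector of level $k$, one of the following occurs.*

*(a) For some $i\le k$, the data $K_j,b_j,S_j,\pi b_j$ with $j<i$ are unchanged, and the basis passes to a later $S_{i-1}$-class.*

*(b) These data are unchanged for $j<k$, both $K_k$ and $b_k$ are retained, and $\pi b_k$ increases. The leaving vector attains (4) for $M=[b_1,\dots,b_k]$.*

## SECTION II
## WHEN ONE MATRIX SUFFICES

Call a rule *piecewise lexicographic* if each class $K$ has a nonsingular matrix $M$ for which all bases of $K$ are $M$-feasible. Every pivot within $K$ is then a pivot of $\rho_M$. Such a rule is finite, since a closed walk lies in one class and lexicographically positive rows $\beta_tM$ exclude (5).

A class is *terminal* if no pivot leaves it. Over a finite stock, a terminal class can be reached from every basis of the domain.

*If the bases of a terminal class $K$ are $M$-feasible, then $K$ is the whole domain of $\rho_M$, and the rule on $K$ is $\rho_M$.* To see this, let $B\in K$ and let $B^*$ be $M$-feasible. On the columns $B\cup B^*$, the rule $\rho_M$ is the ordinary ratio test for the nondegenerate right-hand side $M(1,\varepsilon,\dots,\varepsilon^{m-1})^T$, with $\varepsilon>0$ small. Give cost $0$ to the columns of $B^*$ and cost $-1$ to the others. The simplex method leads from $B$ to the unique optimal basis $B^*$, and it cannot leave $K$.

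A rule over $\mathbb R^m$ is *Borel* if its pivots, written as tuples of vectors, form a Borel set. Its *restriction* to a matrix consists of the bases and pivots that use only columns of that matrix. A list of columns is in *general position* if every $m$ of them are independent. A rule is *reversible* if, whenever it contains $(B,a,u)$, it also contains $(B-u+a,u,a)$.

**Theorem IV:** *Suppose that a Borel rule over $\mathbb R^m$ does not cycle on any problem whose columns are in general position. Then for every $n\ge m$ its restriction to almost every $m\times n$ matrix is piecewise lexicographic. In particular, on each terminal class that restriction is exactly a rule $\rho_M$.*

**Theorem V:** *For a reversible rule over $\mathbb R^m$, the bases reachable from any basis of its domain form the domain of a rule $\rho_M$, and the two rules agree there. This remains true if each vector comes in labelled versions, for example with different costs or indices, which the rule may distinguish.*

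Theorem IV is not vacuous when the domain is nonempty. Entering a vector whose only positive coordinate is $y_u$ forces $u$ to leave, and doing this for each $u$ in turn shows that the domain contains an open set of bases.

**Proof of Theorem IV:** The idea is that a class without a matrix $M$ has positively dependent pivot rows. Using nearby columns on which the rule behaves in the same way, we tilt these rows until they yield (5).

*Choice of a matrix.* Almost every matrix $(a_1,\dots,a_n)$ is in general position. Its *pattern* is the graph of the restricted rule, written in terms of column indices. There are finitely many patterns, and each is realized on a Borel set.

If some $b$ satisfies $B^{-1}b>0$ for all $B$ in a class, then any nonsingular $M$ with first column $b$ serves for that class. For a fixed family of index sets, the existence of such a $b$ is an open condition on the matrix. Thus, if the theorem fails, there is a Borel set $X$ of positive measure whose matrices are in general position, share one pattern, and admit no such $b$ for one class $K$ of that pattern.

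Let $S$ be the set of indices common to all members of $K$. The class has more than one member, so $|S|<m$. By Fubini's theorem we may fix the columns indexed by $S$ so that the corresponding section $X'$ of $X$ has positive measure. Choose the remaining columns to form a point of $X'$ that is a Lebesgue density point. Let $L$ be the space of rows annihilating the columns of $S$.

No $b$ is strictly positive on all the rows $\beta(B,u)$ with $B\in K$ and $u\in B\setminus S$. Otherwise, adding a large multiple of $\sum_{j\in S}a_j$ would make it positive on the remaining rows too. Gordan's theorem therefore gives rows $\beta_i=\beta(B_i,u_i)$ of this kind with

$$\sum_{i=1}^p\lambda_i\beta_i=0,\qquad\lambda_i>0. \tag{8}$$

*Stations.* A *copy* of an index $j\notin S$ is a column $a_j+\varepsilon\xi$, where each copy has its own parameter $\xi\in\mathbb R^m$. The columns of $S$ are never altered.

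Choose rows $z_1,\dots,z_h$ that positively span $L$. For each $g\le h$ and $i\le p$ form a basis, called *station* $(g,i)$, from the columns of $S$ and copies $a_j+\varepsilon\xi_{gij}$ of the indices $j\in B_i\setminus S$. The row of its inverse belonging to $u_i$ lies in $L$ and has the expansion

$$\beta_{gi}=\beta_i+\varepsilon\eta_{gi}+O(\varepsilon^2),\qquad \eta_{gi}a_j=-\beta_i\xi_{gij}\quad(j\in B_i\setminus S). \tag{9}$$

Since $\beta_i\ne0$, the parameters can give $\eta_{gi}$ any value in $L$. Choose them so that $\sum_i\lambda_i\eta_{gi}=z_g$ for each $g$.

Give each station also a *spare* copy $a_{u_i}+\varepsilon\xi'_{gi}$, chosen so that
$$\beta(B_i,v)(\xi'_{gi}-\xi_{giu_i})<0\qquad\text{for all }v\in B_i-u_i .$$
For small $\varepsilon>0$, two properties then hold.

(i) The rows $\beta_{gi}$ positively span $L$. Indeed, $\varepsilon^{-1}\sum_i\lambda_i\beta_{gi}=z_g+O(\varepsilon)$ by (8) and (9), and positive spanning survives small changes within $L$.

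(ii) In the basis of its station, the spare copy has exactly one positive coordinate, that of $u_i$.

*Routes.* Arrange the stations in a cyclic order. For each consecutive pair choose a walk in $K$, without loops, from the index set of the first to that of the second, visiting every member of $K$. Every index of the second station outside $S$ is absent from some member of $K$, and so enters during this walk. Assign to its last entry the copy belonging to the second station. Assign a new copy to each of the other entries. Finally, create one unused copy of every index outside $S$, so that each such index has at least one.

There are finitely many copies, and their number does not depend on $\varepsilon$. Give the new parameters arbitrary values. By continuity, there is a closed box $Q$ of positive volume around the vector of all parameters such that (i) and (ii) hold throughout $Q$ for all sufficiently small $\varepsilon$.

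*Choice of parameters.* A *transversal* is a choice of one copy of each index outside $S$. If the parameters are uniformly distributed on $Q$, a given transversal is uniformly distributed on a box. This box lies in a ball of radius $O(\varepsilon)$ about the density point and fills a fixed fraction of the ball. The probability that the transversal is outside $X'$ therefore tends to zero with $\varepsilon$.

There are finitely many transversals. Moreover, with probability one, all the copies together with the columns of $S$ are in general position. We can consequently fix $\varepsilon$ and the parameters so that this general position holds, (i) and (ii) hold, and every transversal lies in $X'$.

*The cycle.* Start at a station and enter its spare copy. By (ii) the pivot is forced, and its row is $\beta_{gi}$. Then enter the copies assigned to the route to the next station. At each of these steps, the basis and the entering column represent $m+1$ different indices, so they extend to a matrix of $X$. The rule depends only on these columns, and therefore makes the pivot prescribed by the pattern. We arrive at the next station and continue until we return to the first.

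No column of $S$ leaves during this closed walk, so all its pivot rows lie in $L$. By (i), equation (5) holds. Each copy enters at most once, so the cycling problem of Theorem I uses each column at most once and is in general position. This contradicts the hypothesis. (Q.E.D.)

**Proof of Theorem V:** We show that membership in a class is additive under dissection of cones, and hence behaves like a unit mass at one point. Throughout, "vector" may be read as "labelled vector."

By reversibility, the bases reachable from the given one form a terminal class $K$. Put $f(B)=1$ for $B\in K$ and $f(B)=0$ for other bases. For an ordered $m$-tuple, let $g$ be $f$ times the sign of the determinant, with $g=0$ on dependent tuples. We claim that if $a_0,\dots,a_m$ lie in an open half-space bounded by a hyperplane through the origin, then

$$\sum_{i=0}^m(-1)^i g(a_0,\dots,\widehat{a_i},\dots,a_m)=0. \tag{10}$$

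This is immediate if two entries coincide or the rank is less than $m$. Otherwise let $B_i$ be the tuple omitting $a_i$, and put $\mu_i=(-1)^i\det B_i$. Then $\sum\mu_ia_i=0$, and the half-space condition forces both signs to occur among the $\mu_i$. When $a_i$ enters a basis $B_i$, its coordinates are $-\mu_j/\mu_i$. The rule therefore sends each $B_i\in K$ to some $B_j\in K$ with $\mu_i\mu_j<0$. Reversibility makes this map an involution. Hence $\sum\operatorname{sign}(\mu_i)f(B_i)=0$, summed over the bases $B_i$, which is (10).

Next we prove that, for finitely many bases in one such half-space $H$ and real coefficients $n_B$,

$$\sum n_B\mathbf 1_{\operatorname{cone}B}=0\ \text{ almost everywhere}\quad\Longrightarrow\quad\sum n_Bf(B)=0. \tag{11}$$

We use induction on $m$. The assertion is made for every alternating function $g$ on tuples from $H$ that vanishes on dependent tuples and satisfies (10), with $f=g\cdot\operatorname{sign}\det$. For $m=1$, equation (10) says that $f$ is constant on $H$, and (11) follows.

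For $m>1$, choose $o\in H$ on none of the hyperplanes $\operatorname{span}(B-u)$. Let $\sigma(B,u)$ be $+1$ or $-1$ according as $u$ and $o$ lie on the same side of this hyperplane or on opposite sides. Equation (10) gives
$$f(B)=\sum_{u\in B}\sigma(B,u)\,f(B-u+o).$$
Substitute this in $\sum n_Bf(B)$, and group the terms by the hyperplane $W=\operatorname{span}(B-u)$. At almost every point of $W$, the jump of $\sum n_B\mathbf 1_{\operatorname{cone}B}$ across $W$ toward $o$ is
$$\sum n_B\,\sigma(B,u)\,\mathbf 1_{\operatorname{cone}(B-u)},$$
summed over that group. This function therefore vanishes almost everywhere on $W$. The function $g(o,\cdot)$ on tuples from $H\cap W$ is alternating and vanishes on dependent tuples. It satisfies (10), because $g$ vanishes on $m$-tuples from $W$. Orient $W$ by $\det(o,\cdot)$. The induction hypothesis shows that each group contributes zero, which proves (11).

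Now take finitely many bases of $K$, and enlarge them to a finite set $F\subseteq K$ connected by pivots. For a pivot $(B,a,u)$ within $F$, the row $\sum_v\beta(B,v)+t\beta(B,u)$ is positive on $B$ and on $a$ when $t$ is large. Hence some basis $E$ has a cone containing both $B$ and $a$. Choose one such $E$ for each pivot.

The facet hyperplanes of all these bases cut space into pointed polyhedral chambers. Dissect each chamber $Z$ into cones of bases, and let $\nu(Z)$ be the number of those bases that belong to $K$. By (11), each member $B$ of $F$, and likewise each $E$, satisfies
$$f(B)=\sum_{Z\subseteq\operatorname{cone}B}\nu(Z).$$
Thus the cone of each member of $F$ contains exactly one chamber with $\nu>0$, and the cone of each $E$ contains at most one. Adjacent members of $F$ must contain the same such chamber. By connectedness they all do, and an interior point $b$ of that chamber satisfies $B^{-1}b>0$ for all $B\in F$.

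The last step is the classical construction of a lexicographic order (compare [18]). We have shown that every finite set of rows $\beta(B,u)$ with $B\in K$ is strictly positive on some vector. By compactness, all these rows are nonnegative on one unit vector $b_1$. The rows that vanish on $b_1$ have the same finite-set property on its orthogonal complement. Repeating there, we obtain an orthogonal matrix $M=[b_1,\dots,b_m]$ for which every basis of $K$ is $M$-feasible. The remark on terminal classes completes the proof. (Q.E.D.)

## SECTION III
## FULL INFORMATION AND THE NUMBER OF ITERATIONS

Fix a finite stock $A\subset\mathbb Z^m$, a starting basis $B_0$, and an arbitrary set $R$ of *permitted* pivots. The set $R$ might express feasibility for a right-hand side, a threshold on the pivot element, or a structure to be kept in the basis. Constants in this section may depend on $A$, $B_0$ and $R$.

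A *procedure* is any deterministic way of choosing the leaving vector. It may consult the whole problem, including costs and indices, and the whole history. Let $T_R(C)$ be the least $t$ with the following property: some procedure using only pivots of $R$ stops within $t$ pivots on every problem over $A$ with integer costs $|c_j|\le C$, started at $B_0$, whichever eligible items enter. If there is no such $t$, put $T_R(C)=\infty$.

A rule *from $B_0$* is one whose domain is the set of bases reachable from $B_0$. If it is nested, choose each perturbation to be an integer vector in the relative interior of the cone (6). Such a vector satisfies strictly every inequality that any vector of the cone satisfies strictly. The sets (7) are then independent of the choice. The *depth* of the rule is the largest $d(B)$ over its domain. Depth one means exactly that the rule is piecewise lexicographic.

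**Theorem VI:** *(a) If $R$ contains no nested rule from $B_0$, there is one problem over $A$, with integer costs, on which no procedure confined to $R$ stops under all entering choices.*

*(b) Otherwise $T_R(C)=\Theta(C^d)$ as $C\to\infty$, where $d$ is the least depth of a nested rule from $B_0$ contained in $R$.*

In particular, let $R$ be the set of pivots that a given procedure ever makes. If the procedure always stops, these pivots include a nested rule. If it stops within $o(C^2)$ pivots, they include a piecewise lexicographic rule, and hence all the pivots over $A$ of some $\rho_M$.

**Proof:** Let $D$ be a positive common multiple of the determinants of all bases.

*The upper bound.* Use a nested rule of depth $d$. Number the classes of each $G_S$ so that the number $r(K)$ increases along pivots between classes. By Theorem III, the sequence
$$\bigl(r(K_1),\ \pi b_1,\ r(K_2),\ \pi b_2,\ \dots\bigr),$$
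padded with zeros to length $2d$, increases lexicographically at every pivot. Each $\pi b_k$ is a multiple of $1/D$ of size $O(C)$. There are thus $O(C^d)$ possible sequences.

*A game for the lower bounds.* Give a pivot the *weight* $D\beta(B,u)/y_u$, which is an integer row by (3). The *width* of a walk is the largest sup norm of a partial sum of its weights.

Let $P_C$ be the problem consisting of all items $(a,c)$ with $a\in A$ and integer $|c|\le C$. Start with the items of $B_0$ that have cost zero. An adversary who wishes to enter $a$ uses the item $(a,\pi a+D)$. By (2), the prices are then the partial sums of the weights. The required items exist as long as the width is at most

$$(C-D)/\max_{a\in A}\|a\|_1 . \tag{12}$$

Call a pair $(B,a)$, where $a$ has a positive coordinate, a *position*. It is *dead* if $R$ has no pivot there. Say that the adversary *forces* $(t,N)$ in $R$ if he has a strategy from $B_0$ which, against all permitted answers, keeps the width at most $N$ until either $t$ pivots have been made or he presents a dead position.

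*Against a rule that is not nested.* Take an $S$-class $K$ without a perturbation. As in Theorem II, the weights of its loops in $G_S$ positively span $L(S)$. A closed walk in $G_S$ visiting all of $K$ has a total weight $z\in L(S)$. Since the data are rational, $-pz$ is a nonnegative integer combination of these loop weights for some positive integer $p$. Traverse the walk $p$ times and insert those loops. The result is a closed walk of weight zero, which can be reached from $B_0$ and repeated. So $(t,N_0)$ is forced for one $N_0$ and all $t$.

*Against a nested rule of depth $e$.* Take $B$ with $d(B)=e$, and its sets $S_k$, classes $K_k$ and vectors $b_k$. For each positive integer $N$ and for $k=e,e-1,\dots,1$, we construct a closed walk at $B$ in $G_{S_{k-1}}$ of length at least $N^{e-k+1}$ and width $O(N)$. For $k=e$, repeat a loop of level $e$ exactly $N$ times.

Let $k<e$. Among the rows defining $\Gamma(S_{k-1},K_k)$, let $Y$ be the set of those that vanish on $b_k$. These rows vanish on the whole cone, since $b_k$ is in its relative interior. By Farkas' lemma, the negative of each is a nonnegative combination of the defining rows. Evaluation at $b_k$ shows that only rows of $Y$ occur in this combination. Thus $Y$ positively spans a subspace.

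The walk already constructed in $G_{S_k}$ stays in $K_{k+1}\subseteq K_k$. Its pivot rows annihilate $S_k$, and hence $b_k$, so they belong to $Y$. Its total weight $z$ has size $O(N)$. Each row of $Y$ is the pivot row of a loop in $G_{S_{k-1}}$ at a basis of $K_k$. Consequently $-z$ is a nonnegative combination of the weights of these loops. By Carathéodory's theorem the weights used can be taken independent, so the coefficients are $O(N)$.

Follow the earlier walk by a fixed closed walk in $G_{S_{k-1}}$ that visits all of $K_k$. Insert each of these loops as often as the integer part of its coefficient. The combined walk has width $O(N)$ and total weight $O(1)$. Repeating it $N$ times multiplies its length by $N$ and leaves the width $O(N)$. This completes the construction.

Prefixing a path from $B_0$ to $B$, we see that $(N^e,\gamma N)$ is forced for some constant $\gamma$ and all $N$.

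*From rules to procedures.* A *selection* of $R$ retains exactly one pivot at each position that is not dead. The *surplus* of $R$ is the number of pivots that a selection discards. We claim:

> If $R$ has surplus at most $s$, and $(2^st,N)$ is forced in every selection, then $(t,5^sN)$ is forced in $R$.

This is clear for surplus zero. Otherwise choose a position $v$ with at least two permitted pivots, and split these into two nonempty parts. This gives sets $R_1,R_2$ of surplus at most $s-1$ that agree with $R$ away from $v$. By induction, a strategy $\sigma_i$ forces $(2t,N')$ in $R_i$, where $N'=5^{s-1}N$.

If one of these strategies never presents $v$ before $t$ pivots have been made, it works in $R$. Otherwise, for $i=1,2$, fix an imaginary play of $\sigma_i$ with fewer than $t$ pivots, at the end of which $v$ is presented.

In the real play, follow $\sigma_1$ until $v$ is presented. Whenever the answer at $v$ belongs to $R_i$, append it to imaginary play $i$. Continue the real play and that imaginary play together according to $\sigma_i$, until $v$ is presented again. During $t$ real pivots, neither imaginary play exceeds length $2t$. The real partial sum is the sum of an initial part, of norm at most $N'$, and the increments of the two imaginary plays, each of norm at most $2N'$. This proves the claim.

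*Conclusion.* If a dead position can be reached in a selection, then $(t,N_0)$ is forced there for one $N_0$ and all $t$. If none can be reached, the reachable part of the selection is a rule from $B_0$. There are finitely many selections.

In case (a), the claim therefore shows that $(t,5^sN_0)$ is forced in $R$ for one $N_0$ and all $t$. Fix $C$ so large that (12) exceeds $5^sN_0$. A procedure confined to $R$ then has arbitrarily long runs on $P_C$. There are finitely many entering choices at each step, so König's lemma gives an infinite run.

In case (b), the pair $(N^d,\gamma N)$ is forced in every selection, for a suitable $\gamma$. Hence $(\lfloor2^{-s}N^d\rfloor,5^s\gamma N)$ is forced in $R$. By (12) we may take $N$ proportional to $C$, and $T_R(C)=\Omega(C^d)$ follows. (Q.E.D.)

It remains to show that nesting really occurs.

**Theorem VII:** *For every $m$ there is a finite Borel rule over $\mathbb R^m$, with all bases in its domain, whose restriction to the stock $\{\pm e_i\}\cup\{\pm e_i\pm e_{i+1}\}$ has depth $m$ from the unit basis $\{e_1,\dots,e_m\}$. Thus the exponent $m$ occurs in Theorem VI, and for $m\ge2$ "almost every" cannot be replaced by "every" in Theorem IV.*

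**Proof:** Order the vectors $x$ of Euclidean length one by lexicographic comparison of $(|x_1|,\dots,|x_m|,x_1,\dots,x_m)$. Every nonempty compact set of them has a greatest member.

Given $B$, put $U_0=\emptyset$. While $U_{k-1}\ne B$, let $p_k$ be the greatest vector of length one that is orthogonal to $U_{k-1}$ and has nonnegative coordinates on $B\setminus U_{k-1}$. Candidates exist: project a member of $B\setminus U_{k-1}$ onto the orthogonal complement of $U_{k-1}$ and normalize. Obtain $U_k$ by adding to $U_{k-1}$ the vectors at which $p_k$ has a positive coordinate.

For an entering vector with coordinates $y_v$, take the largest $k$ such that $y_v>0$ for some $v\in U_k\setminus U_{k-1}$. Among these $v$, drop one that minimizes $\beta(B,v)p_k/y_v$. Break ties by least length, and then lexicographically. This rule is semialgebraic, and hence Borel.

By (2) and (3), the pivot preserves the expression of $p_j$ and the number $\pi p_j$ for $j<k$. It keeps the coordinates of $p_k$ outside $U_{k-1}$ nonnegative, and it increases $\pi p_k$. If any of $p_1,\dots,p_k$ changes, the first to change is still a candidate at the new basis, and so is replaced by a greater vector. Thus $(p_1,\pi p_1,p_2,\pi p_2,\dots)$ increases lexicographically. No set of basic items can recur, and the rule is finite.

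Now consider a basis $\{s_1e_1,\dots,s_me_m\}$ with signs $s_i=\pm1$. For $j<m$ put $p=s_je_j$ and $u=s_{j+1}e_{j+1}$. Entering $p-u$, then $p$, then $-u$ changes these two vectors as follows:

$$\{p,\,u\}\ \to\ \{p-u,\,u\}\ \to\ \{p-u,\,p\}\ \to\ \{-u,\,p\}. \tag{13}$$

The first and third pivots are forced. At the second we have $p_i=s_ie_i$ for $i\le j$. The vectors $p-u$ and $u$ tie, and the shorter one, $u$, is dropped. So (13) reverses the sign $s_{j+1}$ without dropping any $s_ie_i$ with $i<j$.

The restriction to the stated stock is finite, and hence nested by Theorem II. Suppose that the sets (7) of the unit basis satisfy $S_{k-1}=\{e_1,\dots,e_{k-1}\}$. By (13), its $S_{k-1}$-class contains all the bases $\{e_1,\dots,e_k,\pm e_{k+1},\dots,\pm e_m\}$. Every perturbation for this class therefore has zero entries beyond the $k$th, and a positive $k$th entry. Hence $S_k=\{e_1,\dots,e_k\}$. By induction the unit basis has $m$ levels. (Q.E.D.)
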